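# Bounding High-Order Marginal Divergences between Decomposable Models with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical model makes accurate predictions from a few observed variables when its marginals over small sets are accurate. Pairwise marginals are cheap to estimate, but marginals over $k$ variables are not. For tree Ising models without external field, Bresler and Karzand showed that the largest $k$-wise error is at most $k2^k$ times the largest pairwise error, and left the right dependence on $k$ open. We show that it is linear, for tree models over any finite alphabet. More generally, for two decomposable models of treewidth $w$ on unrelated graphs, the largest $k$-wise total variation distance is $O(w^3k)$ times the largest $3w$-wise distance. This bound depends on neither the number of variables, the alphabet, nor the parameters, and for the Hellinger distance $k$ improves to $\sqrt k$. The difficulty is that a set of variables which decomposes one model need not decompose the other. We overcome it by constructing a small set that decomposes both. We also show that bounded treewidth is necessary for any such bound. Finally, we apply our results to change detection, and show that for fixed treewidth and alphabet the sample complexity of learning all $k$-wise marginals of $n$ variables is $\Theta(k\log n/\varepsilon^2)$.

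## I. Introduction

High-dimensional models are often queried on only a few variables at a time. For instance, a recommender predicts one rating from the handful that a user has already given. Bresler and Karzand [1] therefore proposed to judge a learned model $Q$ against the true model $P$ by $\mathrm{TV}_k(P,Q)$, the largest total variation distance between their marginals over at most $k$ variables.

The learning algorithms of [1], [2] control $\mathrm{TV}_2$. Their guarantees for larger $k$ come from the inequality
$$\mathrm{TV}_k\le k2^k\,\mathrm{TV}_2, \tag{1}$$
proved in [1] for tree Ising models without external field. Its authors expected that the dependence on $k$ could be improved. Moreover, their proof rests on a formula for Ising correlations, so it does not cover external fields, larger alphabets, or graphs with cycles.

Our goal is to determine when, and at what cost, low-order marginals control high-order ones. We will show that any two tree models with at most $q$ values per variable satisfy
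$$\mathrm{TV}_k=O(qk)\cdot\mathrm{TV}_2, \tag{2}$$
and that any two models of treewidth at most $w$ satisfy
$$\mathrm{TV}_k=O(w^3k)\cdot\mathrm{TV}_{3w}. \tag{3}$$
The two models may have different graphs, and the dependence on $k$ is optimal.

To see where the difficulty lies, take three variables in a tree model. Adding the vertex where the paths between them meet turns their marginal into a product of pairwise terms. However, the new vertex creates another meeting point in the second tree, which in turn creates one in the first. This process can continue through the whole model.

To stop it, we use the decomposition of marginal distributions by Lee, Webb, Schmidt and Piatkowski [3], which groups the cliques of a model that share a summed-out variable. Given any $k$ variables, we find at most $k/2$ variables whose groups are lightly loaded in *both* models. Conditioning on these costs only local terms, and leaves a problem of half the size.

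We then apply the bounds to learning and to detecting changes between two samples. In particular, they reduce the number of samples known to suffice for the Chow-Liu++ algorithm [2] from $O(k^24^k\log n/\varepsilon^2)$ to $O(k^2\log n/\varepsilon^2)$.

## II. Related Work

The closest improvement on (1) is due to Choo, Dagan, Daskalakis and Kandiros [4]. They consider the leaf distributions of two zero-field tree Ising models with $k$ leaves, whose leaf correlations differ by at most $\varepsilon$. They bound the total variation distance by $2k^2\varepsilon$ for a common tree, and by $O(Dk^5\varepsilon)$ for different trees, where $D$ is the smaller diameter. They also suggest that their method should make (1) polynomial in $k$. Their result applies to latent trees, which ours does not, since we assume closeness of the low-order marginals over all variables. This assumption is the one available in the learning problem of [1], [2].

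For joint distributions, Daskalakis and Pan [5] showed that the squared Hellinger distance is subadditive over a common factorization. They also showed that two different trees have a common factorization with at most six variables per factor. Their bound is a sum of $n$ terms. Our Theorem 1 extends this subadditivity to every treewidth, and uses at most $2k$ terms for a marginal over $k$ variables. Chechetka and Guestrin [6] bound conditional mutual information in thin junction trees by its values on small subsets, also with a loss that grows with $n$.

A separate line of work computes divergences between two given models. The method of [3] is exponential in the treewidth of a graph containing both marginal structures, and the approximation schemes of [7], [8] assume a shared structure. We place no condition on the union of the two graphs.

## III. Background and Notation

Let $X=(X_v)_{v\in V}$ be $n$ random variables with finite alphabets. For $S\subseteq V$, we write $P_S$ for the marginal of $P$ over $X_S$. Zero probabilities are allowed, and conditional distributions on null events are fixed arbitrarily. Logarithms are natural.

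### A. Statistical Divergences

We use the total variation distance and the Hellinger distance,
$$\mathrm{TV}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|,\qquad \mathrm H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}.$$
Both $\mathrm{TV}$ and $\mathrm H$ are metrics that do not increase under marginalization. They satisfy $\mathrm H^2\le\mathrm{TV}\le\sqrt2\,\mathrm H$. The letter $d$ will stand for either of them.

**Definition 1 (Divergence of order $k$).** For distributions $P$ and $Q$ over $X$, let
$$d(S)=d(P_S,Q_S),\qquad d_k=d_k(P,Q)=\max_{|S|\le k}d(S).$$

The following lemma lets us add up local divergences. Its Hellinger part is from [5].

**Lemma 1 (Gluing).** *Let $U,F\subseteq V$ and $M=U\cap F$. Suppose that $X_{U\setminus F}$ and $X_{F\setminus U}$ are independent given $X_M$ under both $P$ and $Q$. Then*
$$\mathrm{TV}(U\cup F)\le\mathrm{TV}(U)+2\,\mathrm{TV}(F),\qquad \mathrm H^2(U\cup F)\le\mathrm H^2(U)+\mathrm H^2(F).$$
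*In particular, $d(U\cup F)\le d(U)+2d(F)$ for both distances.*

*Proof.* Let $W=F\setminus U$. The distribution $P_UQ_{W|M}$ is at total variation distance $\mathrm{TV}(U)$ from $Q_{U\cup F}$. Its distance from $P_{U\cup F}$ is
$$\mathrm{TV}(P_F,P_MQ_{W|M})\le\mathrm{TV}(F)+\mathrm{TV}(M)\le2\,\mathrm{TV}(F). \tag{4}$$
For the Hellinger distance, let $h(x_M)=\mathrm H^2(P_{W|x_M},Q_{W|x_M})$. By the Cauchy–Schwarz inequality,
$$\mathrm H^2(U\cup F)-\mathrm H^2(U)=\sum_{x_U}\sqrt{P(x_U)Q(x_U)}\,h(x_M)\le\sum_{x_M}\sqrt{P(x_M)Q(x_M)}\,h(x_M).$$
The last sum equals $\mathrm H^2(F)-\mathrm H^2(M)$. ∎

The left side of (4) is the expected error of $Q$ when predicting $X_W$ from $X_M$. Therefore, each of our bounds on $\mathrm{TV}_k$ also bounds the error of every conditional distribution involving $k$ variables.

### B. Graphical Models

*1) Markov networks.* A distribution is *Markov on* a graph $G$ if, for every $A\subseteq V$, the components of $G-A$ are mutually independent given $X_A$. This holds for every distribution that is a product of nonnegative factors over cliques of $G$ [9]. It continues to hold when edges are added to $G$.

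*2) Junction trees.* The maximal cliques of a chordal graph $G$ can be arranged in a *junction tree*, in which the cliques containing any one vertex form a subtree. The *separator* of a tree edge is the intersection of its two cliques, and may be empty. We use two standard facts [9], [10].

- **(J1)** A vertex that occurs on both sides of a tree edge lies in its separator $M$. The other vertices of one side are separated in $G$ by $M$ from those of the other side.
- **(J2)** For every $W\subseteq V$ there is a maximal clique $C$ such that each component of $G-C$ contains at most $|W|/2$ vertices of $W$.

*3) Decomposable models.* A decomposable model is a distribution that is Markov on a chordal graph. Our proofs cover a somewhat larger class than treewidth $w$.

**Definition 2 ($w$-thin model).** Let $w\ge1$. A chordal graph is *$w$-thin* if it has a junction tree whose separators have at most $w$ vertices and whose cliques have at most $2w$ vertices. A *$w$-thin model* is a distribution that is Markov on such a graph.

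A graph of treewidth at most $w$ has a chordal supergraph with cliques of size at most $w+1$, and hence separators of size at most $w$. Every Markov network of treewidth at most $w$ is therefore $w$-thin. From now on, $P$ and $Q$ are $w$-thin models with graphs $G_P$ and $G_Q$.

## IV. Previous Work: Decomposing a Marginal Distribution

To obtain the marginal of a decomposable model over a set $Z$, Lee et al. [3] merge maximal cliques that share a variable outside $Z$. They call the result an $\mathcal N$-partition. Each group is a subtree of the junction tree, so the variables outside $Z$ can be summed out one group at a time, and the marginal is again decomposable. We will describe these groups through the variables that are summed out.

**Definition 3 (Region and boundary).** A *region* of $Z$ in $G$ is a component $K$ of $G-Z$. Its *boundary* $N(K)\subseteq Z$ is the set of vertices outside $K$ that have a neighbour in $K$.

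The group of a region $K$ consists of the maximal cliques that meet $K$, and their union is $K\cup N(K)$. Because the groups are disjoint subtrees, different boundaries can overlap only slightly.

**Lemma 2 (Overlap of boundaries).** *Let $G$ be $w$-thin and let $K_1,\dots,K_m$, with $m\ge1$, be distinct regions of $Z$. Then*
$$\sum_{i=1}^m|N(K_i)|\le\Big|\bigcup_{i=1}^mN(K_i)\Big|+(m-1)w.$$

*Proof.* Let $\mathcal T_i$ be the set of maximal cliques that meet $K_i$. It is a subtree because $K_i$ is connected. These subtrees are disjoint because no clique meets two regions.

Root the junction tree, and number the regions so that the top nodes of the $\mathcal T_i$ have nondecreasing depth. If $j<i$, then $\mathcal T_j$ has no node at or below the top of $\mathcal T_i$, since otherwise its own top would be deeper. By (J1), every vertex that $N(K_i)$ shares with an earlier boundary lies in the separator just above $\mathcal T_i$. There are at most $w$ such vertices for each $i\ge2$. ∎

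## V. Balanced Conditioning Sets

Fix a set $S$ of variables whose marginals we wish to compare. Given $X_Z$, a variable of $S$ interacts only with its own region and the boundary of that region. This suggests the following measure.

**Definition 4 (Load).** The *load* of a region $K$ is $\lambda(K)=|K\cap S|+|N(K)|$.

**Lemma 3 (Balanced conditioning set).** *For every $S\subseteq V$, one can find in polynomial time a set $Z$ with $|Z|\le|S|/2$ such that every region of $Z$ in $G_P$, and every region of $Z$ in $G_Q$, has load at most $24w$.*

*Proof.* Call a region *heavy* if its load exceeds $13w$. Define the potential
$$\Phi=\sum_{K\text{ heavy}}\big(\lambda(K)-13w\big),$$
where the sum runs over the regions of both graphs. We start with $Z=\emptyset$, so that $\Phi\le2|S|$.

First consider moving any subset $B$ of a region $K$ into $Z$. Suppose that $K$ breaks into regions of which $K_1,\dots,K_m$ are heavy. Their boundaries lie in $N(K)\cup B$. Therefore, if $m\ge1$, Lemma 2 gives
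$$\sum_{i=1}^m\big(\lambda(K_i)-13w\big)\le\lambda(K)-13w+|B|-12w(m-1). \tag{5}$$
The other regions of the same graph are unchanged. Consequently, adding any $b$ vertices to $Z$ raises the contribution of either graph to $\Phi$ by at most $b$.

Now suppose that a region $K$ of one of the graphs, $G$, has load $\lambda>24w$. Apply (J2) to the set $W=(K\cap S)\cup N(K)$ to obtain a clique $C$, and add $B=C\cap K$ to $Z$. Note that $|B|\le2w$.

Each new region inside $K$ lies in one component of $G-C$. Every vertex counted by its load belongs either to $C$ or to the part of $W$ in that component. Its load is thus at most $\lambda/2+2w$. The contribution of $G$ to $\Phi$ then falls by:

- $\lambda-13w>11w$, if no new region is heavy;
- at least $\lambda/2-2w>10w$, if exactly one is heavy;
- at least $12w-2w=10w$ by (5), if two or more are heavy.

The contribution of the other graph rises by at most $2w$. Each step therefore lowers $\Phi$ by at least $8w$, while adding at most $2w$ vertices. Since $\Phi\ge0$, the process stops with $|Z|\le2w\cdot2|S|/(8w)=|S|/2$. ∎

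## VI. High-Order Divergence

### A. Decomposing the Divergence over a Set of Variables

With Lemma 3, we can bound any marginal divergence by a short sum of local ones.

**Theorem 1 (Local decomposition).** *For every $S\subseteq V$ there is a list $\mathcal F$ of at most $2|S|$ subsets of $V$, each of size at most $48w$, such that*
$$\mathrm{TV}(S)\le2\sum_{F\in\mathcal F}\mathrm{TV}(F),\qquad \mathrm H^2(S)\le\sum_{F\in\mathcal F}\mathrm H^2(F).$$
*The list depends only on $S$, $G_P$ and $G_Q$, and can be found in polynomial time.*

*Proof.* We use induction on $|S|$, the empty set being trivial. Take $Z$ from Lemma 3. Write $S\setminus Z=\{s_1,\dots,s_m\}$ and $U_i=Z\cup\{s_1,\dots,s_i\}$. Let $K$ and $K'$ be the regions of $Z$ that contain $s_i$ in $G_P$ and in $G_Q$, and put
$$F_i=U_i\cap\big(K\cup N(K)\cup K'\cup N(K')\big),$$
where each boundary is taken in its own graph. Then $|F_i|\le\lambda(K)+\lambda(K')\le48w$.

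The set $U_{i-1}\cap F_i$ contains both boundaries, while $U_{i-1}\setminus F_i$ avoids both regions. Hence $U_{i-1}\cap F_i$ separates $s_i$ from $U_{i-1}\setminus F_i$ in both graphs, and Lemma 1 applies to $U_{i-1}$ and $F_i$. Summing over $i$ gives
$$\mathrm{TV}(S)\le\mathrm{TV}(Z)+2\sum_i\mathrm{TV}(F_i),\qquad \mathrm H^2(S)\le\mathrm H^2(Z)+\sum_i\mathrm H^2(F_i).$$
By induction, $Z$ has a list of at most $2|Z|\le|S|$ sets. Appending $F_1,\dots,F_m$ completes the proof. ∎

Note that the induction does not produce a common factorization of $P$ and $Q$. The variables introduced to bound $d(Z)$ are summed out again before any $s_i$ is added. This is what keeps the boundaries from growing with the depth of the recursion.

### B. Reducing the Order to $3w$

Theorem 1 already gives $\mathrm{TV}_k\le4k\,\mathrm{TV}_{48w}$. To lower the order, we will show that $P$ approximately obeys the conditional independencies of $Q$. The first step is the familiar closure of a set of tree nodes under branching points, as used for example in [11].

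**Lemma 4 (Skeleton).** *Let $G$ be $w$-thin and let $|S|=k\ge1$. There are sets $F_1,\dots,F_t$, with $t\le4k$ and $|F_j|\le2w$, such that the following hold for $U_j=F_1\cup\dots\cup F_j$ and $M_j=F_j\cap U_{j-1}$, where $U_0=\emptyset$.*

1. *$S\subseteq U_t$ and $|U_t|\le4kw$.*
2. *For $j\ge2$, the set $M_j$ has at most $w$ vertices and lies in some $F_i$ with $i<j$.*
3. *For $j\ge2$, there is a partition $V=M_j\cup V_1\cup V_2$, with no edge between $V_1$ and $V_2$, such that $U_{j-1}\subseteq M_j\cup V_1$ and $F_j\subseteq M_j\cup V_2$.*

*Proof.* For each vertex of $S$, mark one maximal clique that contains it. Take the smallest subtree of the junction tree containing the marked cliques. Call a clique *key* if it is marked or has degree at least three in this subtree. All leaves are marked, so there are at most $2k$ key cliques.

Root the subtree at a key clique and list that clique first. Visit the other key cliques from the top down. For each such clique $C$, let $C'$ be its nearest key ancestor. Let $L\subseteq C'$ and $L'\subseteq C$ be the separators of the first and last edges on the path from $C'$ to $C$. List $L\cup L'$, and then list $C$.

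The union of the list is the union of the key cliques, which gives property 1. When $L\cup L'$ is listed, all earlier sets lie on the root side of the first edge, and $L\cup L'$ lies on its other side. By (J1), properties 2 and 3 hold with $M_j=L$. When $C$ is listed, the same argument at the last edge gives them with $M_j=L'$. ∎

**Lemma 5 (Transfer of independence).** *Let $V=A\cup V_1\cup V_2$ be a partition with $|A|\le w$. Suppose that $X_{V_1}$ and $X_{V_2}$ are independent given $X_A$ under $Q$. Then for every nonempty $U\subseteq V$ there is a distribution $R$ over $X_{U\cup A}$ under which $X_{U\cap V_1}$ and $X_{U\cap V_2}$ are independent given $X_A$, and*
$$d(P_{U\cup A},R)\le8|U|\,d_{3w}.$$

*Proof.* Take a skeleton $F_1,\dots,F_t$ of $U$ in $G_P$. We build $R$ over $U_t\cup A$ from this skeleton and the probabilities of $Q$.

First draw $X_A$ from $Q_A$. Then, for $j=1,\dots,t$ and independently for $i=1,2$, draw the variables in $(F_j\setminus M_j)\cap V_i$ from their conditional distribution under $Q$ given the variables in $A\cup(M_j\cap V_i)$. Given $X_A$, the two sides are generated separately, so $R$ has the required independence.

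By the independence assumed for $Q$, step $j$ uses the conditional distribution of $X_{F_j\setminus(M_j\cup A)}$ given $X_{M_j\cup A}$ under $Q$. Induction on $j$, using property 2, therefore gives
$$R_{F_j\cup A}=Q_{F_j\cup A}.$$
Since $|F_j\cup A|\le3w$, the marginals of $P$ and $R$ over this set are within distance $d_{3w}$.

Finally, the variables drawn at step $j$ are independent of the earlier ones given $X_{M_j\cup A}$. This holds under $R$ by construction, and under $P$ by property 3. Applying Lemma 1 to $P$ and $R$ at each step bounds their distance by $2t\,d_{3w}\le8|U|\,d_{3w}$. It remains to marginalize $R$ to $U\cup A$. ∎

We can now prove (3).

**Theorem 2 (High-order divergence).** *There is an absolute constant $C$ such that any two $w$-thin models satisfy, for every $k\ge1$,*
$$\mathrm{TV}_k\le Cw^3k\;\mathrm{TV}_{3w},\qquad \mathrm H_k\le Cw^3\sqrt k\;\mathrm H_{3w}.$$

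*Proof.* Write $\delta=d_{3w}$. We first prove the weaker bound
$$d_k\le520\,wk^2\delta. \tag{6}$$
Let $1\le|S|\le k$, and take a skeleton of $S$ in $G_Q$. Fix $j\ge2$. By property 3, Lemma 5 applies with $A=M_j$ and $U=U_j$. It gives a distribution $R$ over $X_{U_j}$ within distance $\eta=32kw\delta$ of $P_{U_j}$.

Both $R$ and $Q$ satisfy the hypothesis of Lemma 1 for the sets $U_{j-1}$ and $F_j$. By that lemma and the triangle inequality,
$$d(U_j)\le\eta+\big(d(U_{j-1})+\eta\big)+2\big(d(F_j)+\eta\big)\le d(U_{j-1})+130\,kw\delta.$$
Since $d(U_1)\le\delta$ and $t\le4k$, this proves (6).

We use (6) only at order $48w$, where it gives $d_{48w}=O(w^3)\,\delta$. Theorem 1 gives $\mathrm{TV}_k\le4k\,\mathrm{TV}_{48w}$ and $\mathrm H_k\le\sqrt{2k}\,\mathrm H_{48w}$, and the result follows. ∎

We have made no attempt to optimize $C$.

## VII. Pairwise Divergence between Tree Models

For trees, Theorem 2 reduces every order to order three. To reach (2), we need to detect conditional dependence among three variables from their pairwise marginals alone. We do so by applying convex functions to posterior distributions, in the spirit of Blackwell's comparison of experiments [12]. Below, $P_{u|v}$ is the conditional distribution of $X_u$ given $X_v$, viewed as a function of $X_v$.

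**Lemma 6 (Two orders of a chain).** *Suppose that $X_a-X_v-X_u$ is a Markov chain under $P$, and that $X_v-X_a-X_u$ is a Markov chain under $Q$. If $X_a$ takes at most $q$ values, then*
$$\mathbb E_P\,\mathrm{TV}(P_{u|v},P_{u|a})\le4q\,\mathrm{TV}_2.$$

*Proof.* For a distribution $\pi$ on the alphabet of $X_u$, and for $z\in\{a,v\}$, let
$$f_P(z)=\mathbb E_P\,\mathrm{TV}(P_{u|z},\pi)=\mathrm{TV}(P_{\{u,z\}},\,\pi\otimes P_z).$$
Define $f_Q$ in the same way. The second expression shows that $|f_P(z)-f_Q(z)|\le2\,\mathrm{TV}_2$.

Under $Q$ we have $Q_{u|v}=\mathbb E_Q[Q_{u|a}\mid X_v]$, so convexity gives $f_Q(v)\le f_Q(a)$. Therefore,
$$\sum_iP(X_a=i)\Big(\mathbb E_P\big[\mathrm{TV}(P_{u|v},\pi)\mid X_a=i\big]-\mathrm{TV}(P_{u|a=i},\pi)\Big)=f_P(v)-f_P(a)\le4\,\mathrm{TV}_2.$$
Under $P$ we have $P_{u|a}=\mathbb E_P[P_{u|v}\mid X_a]$, so every term of this sum is nonnegative. Choosing $\pi=P_{u|a=i}$ and keeping only term $i$ gives
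$$P(X_a=i)\;\mathbb E_P\big[\mathrm{TV}(P_{u|v},P_{u|a})\mid X_a=i\big]\le4\,\mathrm{TV}_2.$$
Summing over the values $i$ of $X_a$ proves the lemma. ∎

**Theorem 3 (Pairwise divergence).** *Let $P$ and $Q$ be Markov on trees $T_P$ and $T_Q$, with at most $q$ values per variable. Then $\mathrm{TV}_3\le(8q+5)\,\mathrm{TV}_2$. Consequently, for every $k\ge1$,*
$$\mathrm{TV}_k\le C(8q+5)\,k\;\mathrm{TV}_2.$$

*Proof.* Let $|S|=3$, and let $a$ be the vertex common to the three paths of $T_Q$ between members of $S$. Give each component of $T_Q-a$ its own colour. The vertices of $S\setminus\{a\}$ then have distinct colours, and
$$Q_{S\cup\{a\}}=Q_a\prod_{u\in S\setminus\{a\}}Q_{u|a}.$$

Root $T_P$ at $a$. Deleting $a$ and all edges between different colours breaks $T_P$ into monochromatic pieces. The vertices of $S\setminus\{a\}$ lie in distinct pieces. Choose the vertex $u\in S\setminus\{a\}$ whose piece has the deepest top vertex $y$, and let $v$ be the parent of $y$.

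No other vertex of $S$ lies below $y$, because its piece would have a deeper top. Hence, under $P$, the distribution of $X_u$ given $X_v$, $X_a$ and the rest of $X_S$ is $P_{u|v}$.

If $v=a$, this distribution is $P_{u|a}$. Otherwise $v$ and $u$ have different colours, so Lemma 6 applies. In both cases,
$$\mathrm{TV}\big(P_{S\cup\{a\}},\;P_{(S\setminus\{u\})\cup\{a\}}\,P_{u|a}\big)\le4q\,\mathrm{TV}_2.$$
If two vertices other than $a$ remain, we repeat this step once. It follows that $P_{S\cup\{a\}}$ is within $8q\,\mathrm{TV}_2$ of $P_a\prod_uP_{u|a}$. By at most two applications of Lemma 1, this product is within $5\,\mathrm{TV}_2$ of $Q_a\prod_uQ_{u|a}$.

This proves the first claim. The second follows from Theorem 2 with $w=1$. ∎

## VIII. Tightness of the Bounds

We now show which features of Theorems 2 and 3 are unavoidable.

**Theorem 4 (Lower bounds).**

1. *For $k\ge r\ge2$, there are pairs of zero-field tree Ising models with $\mathrm{TV}_k/\mathrm{TV}_r\ge(k-1)/r-o(1)$ and $\mathrm H_k^2/\mathrm H_r^2\ge(k-1)/(2r)-o(1)$.*
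2. *For every $q\ge3$, there are two tree models with at most $q$ values per variable and $\mathrm{TV}_3/\mathrm{TV}_2\ge q/(4\pi)$.*
3. *For every $w$, the ratio $\mathrm{TV}_{3w}/\mathrm{TV}_{3w-1}$ is unbounded over pairs of $w$-thin models.*
4. *For every $w\ge1$ and $N\ge2$, there are two models that factorize over the vertices and edges of the $w\times N$ grid, with at most $16$ values per variable, such that $\mathrm{TV}_{2w-1}\le2w/N$ and $\mathrm{TV}_{2w}\ge0.4$.*

*Proof.* See Appendix A. ∎

Thus the dependence on $k$ is optimal in both theorems, as is the dependence on $q$ in Theorem 3 for fixed $k\ge3$. The order $3w$ in Theorem 2 cannot be lowered. Since the $w\times N$ grid has treewidth at most $w$, part 4 also shows that for $w\ge2$ it is not enough to compare marginals of the clique size $w+1$, even on a common graph.

**Corollary 1 (Necessity of bounded treewidth).** *Let $\mathcal G$ be a class of graphs and fix $q\ge16$. The following are equivalent.*

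1. *The graphs in $\mathcal G$ have bounded treewidth.*
2. *There are an order $r$ and constants $c_1,c_2,\dots$ such that $\mathrm{TV}_k\le c_k\mathrm{TV}_r$ for all $k$, whenever $P$ and $Q$ have $q$ values per variable and are Markov on graphs in $\mathcal G$.*

*Proof.* Theorem 2 shows that the first statement implies the second. Conversely, suppose that the treewidth is unbounded, and fix $r$. By the grid minor theorem [13], every grid is a minor of some graph in $\mathcal G$.

Take the models of Theorem 4(4) on the $r\times N$ grid, and a graph $G\in\mathcal G$ with this grid as a minor. Copy each grid variable to all vertices of its branch set, and make the remaining variables constant. The resulting models factorize over $G$, and every $\mathrm{TV}_k$ is unchanged. As $N\to\infty$, we have $\mathrm{TV}_r\to0$ while $\mathrm{TV}_{2r}\ge0.4$. ∎

## IX. Learning and Change Detection

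### A. Efficient Learning of Tree Ising Models

Suppose we are given the correlations of a zero-field tree Ising model to within a known error $\xi\le10^{-5}$. Chow-Liu++ then returns, in $O(n^2)$ time, a tree Ising model with $\mathrm{TV}_2=O(\xi)$ [2]. Theorem 3 strengthens this guarantee without any change to the algorithm.

**Corollary 2 (Chow-Liu++ at order $k$).** *Let $P$ be a zero-field tree Ising model. Suppose we have $m$ samples from a distribution $R$, and a bound $\eta\ge\mathrm{TV}_2(R,P)$. With probability at least $1-\gamma$, the output $Q$ of Chow-Liu++ satisfies, for all $k$,*
$$\mathrm{TV}_k(P,Q)=O\Big(k\eta+k\sqrt{\log(n/\gamma)/m}\Big).$$

*Proof.* By Hoeffding's inequality, with probability at least $1-\gamma$ all empirical correlations are within $\xi=2\eta+\sqrt{2\log(n^2/\gamma)/m}$ of those of $P$. If $\xi>10^{-5}$, any output satisfies the claim. Otherwise, apply the guarantee above and Theorem 3 with $q=2$. ∎

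### B. Optimal Sample Complexity at Every Order

The Hellinger form of Theorem 2 saves a further factor of $k$ in the number of samples, and applies to every treewidth.

**Theorem 5 (Learning and detecting changes).** *Consider $w$-thin models with unknown graphs and at most $q$ values per variable. For $m$ samples and $\gamma\in(0,1)$, let*
$$\xi=\sqrt{\frac{q^{3w}+3w\log n+\log(1/\gamma)}{m}}.$$

1. *There is an estimator whose output $Q$ is a $w$-thin model and, with probability at least $1-\gamma$, satisfies $\mathrm{TV}_k(P,Q)\le3Cw^3\sqrt k\,\xi$ for all $k$ simultaneously.*
2. *There is a test, using $m$ samples from each of $P$ and $Q$ and time $n^{3w}\,\mathrm{poly}(m,q^w)$, with the following guarantee. With probability at least $1-2\gamma$, it accepts if $P=Q$, and rejects if $\mathrm{TV}_k(P,Q)>6Cw^3\sqrt k\,\xi$ for some $k$.*
3. *There are absolute constants $c,\varepsilon_0>0$ and $n_0$ such that the following holds for $n\ge n_0$, $2\le k\le n$ and $\varepsilon\le\varepsilon_0$. Any estimator that attains $\mathrm{TV}_k\le\varepsilon$ with probability at least $2/3$ on all zero-field tree Ising models needs at least $ck\log n/\varepsilon^2$ samples.*

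*Proof.* See Appendix B. ∎

Therefore, for fixed $w$ and $q\ge2$, learning all $k$-wise marginals takes $\Theta(k\log n/\varepsilon^2)$ samples over the whole range $2\le k\le n$. For tree Ising models, the two ends of this range are discussed in [1], [2]. The test in part 2 needs neither the graphs nor $k$, and never searches over sets of size $k$.

## X. Conclusion

We showed that the $k$-wise divergence between two tree models exceeds their pairwise divergence by at most a factor linear in $k$, which gives the optimal form of the inequality in [1]. The same holds for decomposable models of any fixed treewidth $w$ once pairs are replaced by sets of size $3w$. No such bound holds on a class of unbounded treewidth. The main step was to balance the marginal decompositions of two unrelated models with a single small conditioning set.

Our results have three limitations. First, the order $3w$ is optimal for $w$-thin models, but for the subclass of treewidth $w\ge2$ we only know that the best order lies between $2w$ and $3w$. Second, the estimator in Theorem 5(1) searches over all $w$-thin models, and we do not give an efficient version of it. Third, our proofs use variables outside the set being compared, so they do not extend to models with latent variables.

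## Appendix A: Proof for Theorem 4

*Part 1.* Take a star on $k$ vertices whose centre is a uniform sign. Under $P$, every leaf equals the centre. Under $Q$, each leaf differs from the centre independently with probability $\varepsilon$. Then $\mathrm H_r^2\le\mathrm{TV}_r\le r\varepsilon$, whereas
$$\mathrm{TV}_k=1-(1-\varepsilon)^{k-1},\qquad \mathrm H_k^2=1-(1-\varepsilon)^{(k-1)/2}.$$
Letting $\varepsilon\to0$ gives both ratios.

*Part 2.* Let $\theta=2\pi/q$. In both models, $X_v$ is uniform on $\mathbb Z_q$, and $X_a=X_v\pm1$ with an independent uniform sign. The third variable $X_u\in\{-1,1\}$ has conditional mean
$$\cos(\theta X_v)\ \text{ under }P,\qquad \cos\theta\,\cos(\theta X_a)\ \text{ under }Q.$$
Both are tree models, and they agree on $\{a,v\}$ and on $\{a,u\}$.

Under $Q$, the mean of $X_u$ given $X_v$ is $\cos^2\theta\,\cos(\theta X_v)$. Hence $0<\mathrm{TV}_2\le\frac12\sin^2\theta$. Given both $X_a$ and $X_v$, the two conditional means differ by $\pm\sin\theta\,\sin(\theta X_a)$. Therefore,
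$$\mathrm{TV}_3=\tfrac12\sin\theta\;\mathbb E|\sin(\theta X_a)|\ge\tfrac12\sin\theta\;\mathbb E\sin^2(\theta X_a)=\tfrac14\sin\theta.$$
The ratio is at least $1/(2\sin\theta)\ge q/(4\pi)$.

*Part 3.* View the three variables of part 2 as elements of $\mathbb Z_q$. Replace each by $w$ shares, drawn uniformly subject to summing to that variable. Each model now factorizes over two cliques of size $2w$ that meet in $w$ vertices, so it is $w$-thin.

An incomplete set of shares is uniform and independent of the shares of the other variables. The distance over any set of shares thus equals the original distance over those variables whose shares are all present. A set of size $3w-1$ completes at most two variables. Hence $\mathrm{TV}_{3w}/\mathrm{TV}_{3w-1}\ge q/(4\pi)$, and $q$ is arbitrary.

*Part 4.* The construction uses parity checks on a grid, as in surface codes [14]. Take the grid with $w$ rows and $N$ columns, and attach a dangling edge to both ends of every row. Put a bit on every edge. Let $X_v$ list the at most four bits at $v$, and let $s_v$ be their parity.

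Under $P$, all $s_v$ are zero. Under $Q$, they are independent and equal to one with probability $p=1/(wN)$. Every parity pattern is attainable because of the dangling edges, and in both models the bits are uniform given $s$. Both models factorize over the grid, with a weight on the parity at each vertex and a consistency constraint on each edge.

For a vertex set $B$, let $\partial B$ be the set of edges with exactly one endpoint in $B$, including dangling edges. Given $s$, the parity of the bits in an edge set $E$ equals $\sum_{v\in B}s_v$ modulo two if $E=\partial B$. It is uniform if $E$ is not of this form.

Let $|S|\le2w-1$, and suppose that every edge of $\partial B$ touches $S$. Some row contains at most one vertex of $S$. Considering the horizontal edges of that row shows that $B$ contains no other vertex of it. A column that avoids $S$ has no vertical edge in $\partial B$, so it lies entirely inside or entirely outside $B$. By the row just found, it lies outside $B$.

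Thus $B$ is contained in the columns that meet $S$. A distribution on bits is determined by the distributions of its subset parities. The distribution of $X_S$ given $s$ therefore depends only on the at most $2w^2$ values $s_v$ in those columns. This gives $\mathrm{TV}(S)\le2w^2p=2w/N$.

On the other hand, the first and last columns contain $2w$ vertices and reveal all the dangling bits. The parity of these bits is that of $\sum_vs_v$. It is even under $P$, and odd under $Q$ with probability
$$\tfrac12\big(1-(1-2p)^{wN}\big)\ge\tfrac12(1-e^{-2})>0.4.$$
This proves the bound on $\mathrm{TV}_{2w}$. ∎

## Appendix B: Proof for Theorem 5

Let $\hat p$ be the empirical distribution of $m$ samples from a distribution $p$ on $L$ points. Agrawal [15] proved that
$$\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/m)^{-(L-1)}\qquad\text{for }0\le t<m.$$
Take $t=m/2$ and use $\mathrm H^2\le\mathrm{KL}/2$. By Markov's inequality, $\mathrm H^2(\hat p,p)\le(L+\log(1/\gamma'))/m$ with probability at least $1-\gamma'$.

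There are at most $n^{3w}$ nonempty sets of size at most $3w$. By a union bound, the empirical distribution $\hat P$ satisfies
$$\mathrm H_{3w}(\hat P,P)\le\xi \tag{7}$$
with probability at least $1-\gamma$.

*Part 1.* Return any $w$-thin model $Q$ with $\mathrm H_{3w}(\hat P,Q)\le\xi$, or an arbitrary one if there is none. When (7) holds, $P$ is a candidate, so $\mathrm H_{3w}(P,Q)\le2\xi$. Theorem 2 then gives
$$\mathrm{TV}_k\le\sqrt2\,\mathrm H_k\le2\sqrt2\,Cw^3\sqrt k\,\xi.$$

*Part 2.* Accept exactly when $\mathrm H_{3w}(\hat P,\hat Q)\le2\xi$. Suppose that (7) holds for both samples. If $P=Q$, the test accepts. If the test accepts, then $\mathrm H_{3w}(P,Q)\le4\xi$, and Theorem 2 gives $\mathrm{TV}_k\le4\sqrt2\,Cw^3\sqrt k\,\xi$ for all $k$.

*Part 3.* Let $\ell=\lfloor k/2\rfloor$. For an injection $\sigma$ from $\{1,\dots,\ell\}$ to $\{\ell+1,\dots,n\}$, define
$$P_\sigma(x)=2^{-n}\prod_{i\le\ell}\big(1+\rho\,x_ix_{\sigma(i)}\big),\qquad x\in\{-1,1\}^n.$$
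This is a zero-field Ising model on a matching, and hence on a tree. Its Kullback–Leibler divergence from the uniform distribution is at most $\ell\rho^2$.

A random injection agrees with a fixed one in at least $\lceil\ell/2\rceil$ places with probability at most $2^\ell(4/n)^{\ell/2}$. Greedy selection therefore gives at least $(n/16)^{\ell/2}$ injections, any two of which differ in more than $\ell/2$ places.

Fix two of them, $\sigma$ and $\tau$. On the indices where they differ, the partial map $\tau^{-1}\sigma$ has no fixed point. Removing one index from each of its cycles leaves a set $J$ with $|J|\ge\ell/4$, no nonempty subset $J'$ of which satisfies $\sigma(J')=\tau(J')$.

The signs $x_ix_{\sigma(i)}$ for $i\in J$ are then independent and uniform under $P_\tau$, since every nonempty product of them has mean zero. Under $P_\sigma$, they are independent with mean $\rho$. The standard bound for biased coins gives an absolute constant $c_0>0$ with
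$$\mathrm{TV}_k(P_\sigma,P_\tau)\ge c_0\min\big(1,\rho\sqrt{\ell}/2\big).$$

Take $\varepsilon_0=c_0/12$ and $\rho=6\varepsilon/(c_0\sqrt\ell)$. The models are then pairwise at distance at least $3\varepsilon$, so an estimate with error $\varepsilon$ identifies the injection. Fano's inequality requires
$$m\ell\rho^2+\log2\ge\tfrac23\cdot\tfrac\ell2\log(n/16).$$
Since $\ell\rho^2=36\varepsilon^2/c_0^2$ and $\ell\ge k/3$, this gives $m\ge ck\log n/\varepsilon^2$ for all sufficiently large $n$. ∎

## References

[1] G. Bresler and M. Karzand, "Learning a tree-structured Ising model in order to make predictions," *Annals of Statistics*, 2020. arXiv:1604.06749.

[2] E. Boix-Adserà, G. Bresler, and F. Koehler, "Chow-Liu++: Optimal prediction-centric learning of tree Ising models," in *FOCS*, 2021. arXiv:2106.03969.

[3] L. K. Lee, G. I. Webb, D. F. Schmidt, and N. Piatkowski, "Computing marginal and conditional divergences between decomposable models with applications," in *ICDM*, 2023. arXiv:2310.09129.

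[4] D. Choo, Y. Dagan, C. Daskalakis, and A. V. Kandiros, "Learning and testing latent-tree Ising models efficiently," in *COLT*, 2023. arXiv:2211.13291.

[5] C. Daskalakis and Q. Pan, "Square Hellinger subadditivity for Bayesian networks and its applications to identity testing," in *COLT*, 2017. arXiv:1612.03164.

[6] A. Chechetka and C. Guestrin, "Efficient principled learning of thin junction trees," in *NeurIPS*, 2007.

[7] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran, "Total variation distance meets probabilistic inference," in *ICML*, 2024. arXiv:2309.09134.

[8] A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel, "Total variation distance estimation through domain reduction," arXiv:2609.18707, 2026.

[9] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[10] N. Robertson and P. D. Seymour, "Graph minors. II. Algorithmic aspects of tree-width," *Journal of Algorithms*, 1986.

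[11] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh, "Planar F-deletion: Approximation, kernelization and optimal FPT algorithms," in *FOCS*, 2012.

[12] D. Blackwell, "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, 1953.

[13] N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," *Journal of Combinatorial Theory, Series B*, 1986.

[14] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, "Topological quantum memory," *Journal of Mathematical Physics*, 2002.

[15] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Transactions on Information Theory*, 2020.
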